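# The Price of Pareto Optimality in Socially Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning for $n$ agents with different reward functions. Mandal and Gan showed that a learner can give every agent the max-min value, up to a total shortfall of $\tilde O(\sqrt T)$. Minimum welfare, however, violates their Pareto axiom. We determine how much of this per-agent guarantee survives when the axiom is imposed. First, minimum welfare is the only continuous, monotone and anonymous fairness measure for which a shortfall of $o(T^{3/4})$ is possible. Second, for $n\ge3$, every measure satisfying the Pareto axiom forces a shortfall of $\Omega(H\min\{T,\sqrt n(SA)^{1/4}T^{3/4}\})$, with an absolute constant. For large $T$ and rewards in $[1/2,1]$, Nash social welfare attains this bound up to logarithms. Finally, we allow the fair policy to be chosen by an arbitrary rule. Every Pareto-optimal rule forces a shortfall of $\Omega(T^{2/3})$, and we construct one, arbitrarily close to Nash welfare, that admits $\tilde O(T^{2/3})$.

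## 1 Introduction

Reinforcement learning systems in areas such as health care serve several groups at once, and the groups may rank policies differently. Mandal and Gan [MG22] studied two questions about such systems: which fairness measure to optimize, and how quickly its optimum can be learned. Their axioms single out Nash social welfare (NW). Their regret bounds grow as $\sqrt T$ for NW, for minimum welfare (MW) and for generalized Gini welfare (GGW).

A bound on lost welfare does not say who bears the loss. A group of patients will ask whether *it* received what the fair policy would have given it. For minimum welfare, the weak regret of [MG22] answers this question: each agent's total value falls short of $T$ times the max-min value by at most $\tilde O(\sqrt T)$. We call the largest such shortfall the *individual regret*.

Minimum welfare is also the measure in [MG22] that fails Pareto optimality, since it can ignore a gain that harms nobody. Can the $\sqrt T$ guarantee be extended to a measure that respects this axiom? If it cannot, which measure comes closest, and does it help to stop maximizing a measure altogether? Answering these questions requires lower bounds that hold for every notion of fairness as well as for every algorithm.

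### 1.1 Contributions

We consider $n$ agents, $S$ states, $A$ actions, and $T$ episodes of length $H$.

- We characterize MW by learnability. Every other continuous, monotone and anonymous measure has individual regret $\Omega(T^{3/4})$. No measure in this class has an exponent strictly between $1/2$ and $3/4$.
- We prove one lower bound for all measures that satisfy the Pareto axiom. For large $T$, NW matches it in all five parameters, up to logarithms.
- We show that the best exponent over all Pareto-optimal rules is $2/3$. The lower bound assumes nothing else about the rule. The upper bound rests on a nearly Lipschitz way of selecting a Pareto-optimal point from a convex set.

| Fair benchmark | Lower bound | Upper bound |
|---|---|---|
| Minimum welfare | $\Omega(\sqrt T)$ [MG22] | $\tilde O(\sqrt T)$ [MG22] |
| Any other continuous, monotone, anonymous measure | $\Omega(T^{3/4})$, Theorem 1 | Can be linear |
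| Best Pareto-optimal measure | $\Omega(H\sqrt n(SA)^{1/4}T^{3/4})$, Theorem 2 | Same up to logarithms, Theorem 3 |
| Best Pareto-optimal rule | $\Omega(T^{2/3})$, Theorem 4 | $\tilde O(T^{2/3})$, Theorem 5 |

*Table 1: Individual regret for large $T$. Only the third row displays parameters other than $T$.*

### 1.2 Related Work

**Welfare Regret.** Regret in the Nash product has been studied for bandits [HMS21, JNN23]. Regret in fair and concave objectives has been studied for MDPs [BDL+20, MG22, JGS23]. For the geometric mean in bandits, Zhang, Vuong and Luo [ZVL24] obtain the tight exponent $(n-1)/n$, which is caused by values near zero. These works bound the loss in aggregate welfare. Our lower bounds concern single agents and hold with all rewards in $[1/2,1]$.

**Regret of Individual Agents.** The closest work is by Tossou, Dimitrakakis, Rzepecki and Hofmann [TDRH19]. They bound the larger of two players' shortfalls against the lexicographic egalitarian solution of a repeated game, and prove the rate $\tilde\Theta(T^{2/3})$. The last step of our proof of Theorem 4 uses their observation that a tiny gain for one agent can be costly for the other to detect. The same exponent appears for lexicographic bandits [HT19] and for relaxed Stackelberg benchmarks [DIJ+24]. Each of these results treats a particular benchmark. We know of no earlier bound that covers all Pareto-optimal ones. Baek and Farias [BF21] ask the different question of how groups should divide the cost of exploration.

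**Axiomatic Bargaining.** Nash welfare was characterized in [Nas50, KN79], and Kalai [Kal77] characterized the egalitarian solution through monotonicity in the feasible set. Theorem 1 singles out the egalitarian objective by a statistical requirement. Qualitative continuity of bargaining solutions is studied in [Sal96]. Our rule combines Gaussian averaging, which underlies the Lipschitz property of the Steiner point [Sch14], with proximal steps at geometric scales, as in recursive regularization [All18]. The Steiner point itself is generally not Pareto optimal.

**Episodic Reinforcement Learning.** We use the standard tree instance [LS20], the total-variance argument of [AOM17], and changes of measure in Hellinger distance as in [FKQR21].

## 2 Preliminaries

We use the model of [MG22]. An instance $M$ has a transition function $P$, an initial distribution $\rho$, and rewards $r_i(s,a)\in[\gamma,1]$ for $n\ge2$ agents. The floor $\gamma\in[0,1/2]$ is fixed, and only $P$ is unknown. A policy $\pi$ may be randomized and non-stationary. Its normalized value vector $v(\pi)\in[\gamma,1]^n$ is given by
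$$v_i(\pi)=\frac1H V^\pi(r_i)=\frac1H\,\mathbb E_\pi\sum_{h=1}^H r_i(s_h,a_h).$$
The set $\mathcal K(M)$ of these vectors is a linear image of the occupancy polytope, so it is compact and convex. Inequalities between vectors are coordinatewise. The learner may know $T$, and plays a policy $\pi_t$ in episode $t$.

**Fairness Measures.** A measure is an upper semicontinuous function $W:[\gamma,1]^n\to\mathbb R$ of the value vector. Examples are $\mathrm{MW}(v)=\min_i v_i$, $\mathrm{NW}(v)=\prod_i v_i$, and GGW, a weighted sum of the sorted values.

**Individual Regret.** For a vector $b$, let
$$\mathrm{Reg}_b(T)=\max_{i\in[n]}\sum_{t=1}^T\big(Hb_i-V^{\pi_t}(r_i)\big).$$
A *target* for $W$ is a vector $b\in[\gamma,1]^n$ such that $b\le v$ for some $v\in\mathcal K(M)$, and $W(b)\ge\max_{\mathcal K(M)}W$. Thus a target is a list of promises that can all be kept, and that together certify optimal welfare. We judge the learner against whichever target suits it best:
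$$R_W(T)=\inf_{\text{learner}}\ \sup_M\ \mathbb E\Big[\min_{\text{targets }b}\mathrm{Reg}_b(T)\Big].$$
The supremum is over instances with the given $n,S,A,H,\gamma$. For MW, the smallest target promises everyone the max-min value, so the bracket is exactly the weak regret of [MG22].

**Rules.** A *Pareto-optimal rule* assigns to each instance $M$ an undominated point $b(M)\in\mathcal K(M)$. It may depend on $M$ in any way, including through the names of the actions, but it does not depend on $T$. We write $R_b(T)=\inf_{\text{learner}}\sup_M\mathbb E[\mathrm{Reg}_{b(M)}(T)]$.

### 2.1 Axioms

**Axiom 1 (Monotonicity).** If $u\ge v$, then $W(u)\ge W(v)$. The inequality is strict if $u_i>v_i$ for all $i$.

**Axiom 2 (Pareto Optimality).** If $u\ge v$ and $u\ne v$, then $W(u)>W(v)$.

Under Axiom 2, the targets are exactly the value vectors of the optimal policies.

**Axiom 3 (Anonymity).** Permuting the coordinates of $v$ does not change $W(v)$.

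**Axiom 4 (Continuity).** $W$ is continuous.

## 3 Axiomatic Analysis

We first ask which measures share the per-agent guarantee of minimum welfare. Up to an increasing transformation, there are no others.

**Theorem 1.** *Let $S\ge5$, $A\ge2$ and $H\ge2$, and let $W$ satisfy Axioms 1, 3 and 4. Then exactly one of the following holds.*

1. *$W=\phi\circ\mathrm{MW}$ for a strictly increasing $\phi$, and $R_W(T)=\tilde O(H^2S\sqrt{AT})$.*
2. *There is a constant $c_W>0$ such that $R_W(T)\ge c_WHT^{3/4}$ for all $T$.*

The upper bound in the first case is from [MG22]. Full proofs of all our theorems are in the appendix. This one has three steps.

1. Unless $W$ is a transform of MW, some set $\{W\ge c\}$ has no least element. The measure therefore trades one agent's value against another's somewhere.
2. By a pigeonhole argument, this set has two minimal points at distance $\Omega(1/m)$, each within $O(1/m^2)$ of a supporting hyperplane at the other.
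3. We make these points the values of two actions. A perturbation of size $1/m^2\approx T^{-1/2}$ decides which is the target. Choosing wrongly costs some agent about $1/m\approx T^{-1/4}$ per step.

With three or more agents, the Pareto axiom alone gives a bound whose constant does not depend on the measure.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. If $n\ge3$, $S\ge7$, $A\ge2$ and $H\ge2\log_2S$, then every measure $W$ satisfying Axiom 2 has*
$$R_W(T)\ge cH\min\big\{T,\ \sqrt n\,(SA)^{1/4}T^{3/4}\big\}\qquad\text{for all }T.$$

The factor $\sqrt n$ appears because every measure must, somewhere, give some pair of agents only an $O(1/n)$ share of the influence. Small uncertainty about the other agents then causes large transfers within that pair.

Individual regret can even be linear. GGW with positive weights is linear wherever the order of the agents is fixed. Two actions with different value vectors can therefore tie, and an arbitrarily small perturbation decides the target.

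NW also has linear individual regret when $\gamma=0$ and $n=3$. Suppose that playing the first of two actions with probability $x$ gives values $(x,1-x,\varepsilon x)$ in one instance and $(x,1-x,\varepsilon(1-x))$ in another. The third value comes from a rare transition. The optima are $x=2/3$ and $x=1/3$, and the instances become indistinguishable as $\varepsilon\to0$.

## 4 Learning

We now show that Theorem 2 is tight. Our upper bounds take $\gamma=1/2$. Rewards in $[0,1]$ can be replaced by $(1+r_i)/2$, which preserves Pareto optimality and halves every shortfall. Theorem 3 therefore holds on all instances of [MG22] for the shifted Nash welfare $\prod_i(1+v_i)$, which satisfies Axioms 1–4.

**Algorithm.** Let $L=3\log(2SAHT)$, $\Lambda=2H^2SL$ and $F(v)=\frac1n\sum_i\log v_i$. Before each episode, let $N(s,a)$ count the transitions observed from $(s,a)$. Let $\widehat P$ be the empirical transition function, chosen arbitrarily where $N=0$. For a trajectory, define
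$$Z=\sum_{h<H}\frac1{N(s_h,a_h)+H},\qquad Y=\sum_{h<H}\frac1{N(s_h,a_h)+H\Lambda}.$$
Hats denote values and expectations under $\widehat P$. The learner plays
$$\pi_t\in\arg\max_\pi\ F(\hat v(\pi))+\beta(\pi),\qquad \beta(\pi)=6\sqrt{L\,\widehat{\mathbb E}_\pi Y}+15H\Lambda\,\widehat{\mathbb E}_\pi Z.\tag{1}$$
This is a concave maximization over the occupancy polytope of $\widehat P$.

**Theorem 3.** *For $\gamma=1/2$, algorithm (1) gives*
$$R_{\mathrm{NW}}(T)=\tilde O\Big(H\sqrt n\,(SA)^{1/4}T^{3/4}+H^{7/2}S^{3/2}\sqrt{nAT}\Big).$$

The first term dominates when $T\ge H^{10}S^5A$, and individual regret never exceeds $HT$. In this range, and under the conditions of Theorem 2, no Pareto-optimal measure improves on NW by more than logarithmic factors.

The proof bounds the total loss in $F$ by $\tilde O(\sqrt{SAT})$ plus lower-order terms. By strong concavity, a loss of $\Delta$ in $F$ moves each agent's value by at most $\sqrt{2n\Delta}$.

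### 4.1 Lower Bound for Arbitrary Rules

Many bargaining solutions do not maximize a fixed function of the value vector, so Theorem 2 does not apply to them. They cannot restore the $\sqrt T$ rate either.

**Theorem 4.** *Let $n\ge2$, $S\ge4$, $A\ge3$ and $H\ge2$. Every Pareto-optimal rule $b$ satisfies*
$$\liminf_{T\to\infty}R_b(T)/T^{2/3}>0.$$

Since the rule is arbitrary, we assume regret $o(T^{2/3})$ and deduce how the rule must behave.

1. The rule cannot react to an action lying below the segment on which its choice sits. Such an action is played too rarely to be estimated.
2. A compromise between two actions is therefore unchanged when their segment is shrunk around it. Rotating a very short segment is almost undetectable, so the compromise is also unchanged by rotation.
3. After a rotation, the rule charges one agent a constant amount for a gain of order $T^{-1/3}$ to another. Pareto optimality forbids this charge when the gain is zero. Distinguishing the two cases costs $T^{2/3}$.

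### 4.2 Improved Bound for a Smoothed Nash Rule

The exponent $2/3$ is attained by perturbing the agents' weights in the Nash product, in a way that depends on the instance.

**Theorem 5.** *Let $\gamma=1/2$ and $0<\eta\le1/4$. There is a Pareto-optimal rule $b$ with the following properties.*

1. *It is a continuous function of $\mathcal K(M)$, and it commutes with permuting and rescaling the agents' values.*
2. *It maximizes $\prod_i v_i^{1+\mu_i}$ over $\mathcal K(M)$, for some $\mu=\mu(M)$ with $\|\mu\|_2\le\eta$. Every agent gets between $1-2\eta$ and $1+2\eta$ times her value at the NW optimum.*
3. *$R_b(T)=\tilde O\big(nH^{7/3}SA^{1/3}(T/\eta)^{2/3}\big)$.*

When the feasible set moves by $\delta$, the NW optimum can move by order $\sqrt\delta$. Our rule moves by only $O(\delta\log^3(1/\delta))$ for fixed $n$ and $\eta$. Exploring and then committing is therefore enough.

## 5 Discussion and Future Work

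**Conclusion.** Welfare regret has the same exponent for the three measures of [MG22], but individual regret separates them. The best exponent is $1/2$ if Pareto optimality is waived. It is $2/3$ if the benchmark must be Pareto optimal, and $3/4$ if the benchmark must maximize a measure satisfying the Pareto axiom.

**Open Questions.** Theorem 4 is asymptotic, with a constant that depends on the rule. The best dependence on $n,S,A,H$ for rules remains open, and we make no claim about the cost of computing the rule of Theorem 5. The proof of Theorem 4 also uses that the maximum over agents is taken inside the expectation, so a weaker notion might allow a better rate. Finally, we have not optimized the lower-order term in Theorem 3.

# Appendix

## A Tools for the Lower Bounds

In our hard instances, each episode makes one random transition. We call the state-action pair that makes it an *arm*. Unused states are unreachable, and unused actions copy the first action unless stated otherwise.

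Suppose two instances $M,M'$ differ only in the transition laws of their arms. The laws of the whole interaction then satisfy
$$\mathrm{KL}=\sum_a\mathbb E_M[N_a]\,\mathrm{KL}(P_a\|P'_a),\qquad \mathrm{TV}\le\sqrt{\mathrm{KL}/2},\tag{2}$$
where $N_a$ counts the plays of arm $a$. These are the divergence decomposition and Pinsker's inequality [LS20]. We bound each arm's KL divergence by its $\chi^2$ divergence.

The following lemma finds an almost flat chord of an arbitrary compact set.

**Lemma 1.** *Let $U\subset\mathbb R^2$ be compact, and let $U_\sigma$ be the set of minimizers of $z-\sigma x$ over $(x,z)\in U$. Suppose that $\sigma_-<\sigma_+$, and that some point of $U_{\sigma_+}$ lies at least $D>0$ to the right of some point of $U_{\sigma_-}$. For an integer $m\ge1$, put $\delta=4(\sigma_+-\sigma_-)D/m^2$. Then there are $\sigma,\sigma'\in[\sigma_-,\sigma_+]$, $(x,z)\in U_\sigma$ and $(x',z')\in U_{\sigma'}$ such that*
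$$x'-x\ge D/m,\qquad z'-\sigma x'<z-\sigma x+\delta,\qquad z-\sigma'x<z'-\sigma'x'+\delta.$$

*Proof.* The function $\psi(\sigma)=\max_U(\sigma x-z)$ is convex. Its subdifferential $\partial\psi(\sigma)$ is the interval spanned by the $x$-coordinates of $U_\sigma$. If this interval has length at least $D/m$ for some $\sigma\in[\sigma_-,\sigma_+]$, take $\sigma'=\sigma$ and the two extreme points of $U_\sigma$.

Otherwise, note that these intervals together cover some interval $[x_0,x_0+D]$. For $k=0,\dots,m$, choose $\sigma_k\in[\sigma_-,\sigma_+]$ with $x_0+kD/m\in\partial\psi(\sigma_k)$. The $\sigma_k$ are nondecreasing. Hence two consecutive ones, $\sigma$ and $\sigma'$, differ by at most $(\sigma_+-\sigma_-)/m$.

Take the leftmost point of $U_\sigma$ and the rightmost point of $U_{\sigma'}$. Then $D/m\le x'-x\le3D/m$, so $(\sigma'-\sigma)(x'-x)<\delta$. Minimality of $(x',z')$ gives
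$$z'-\sigma x'\le z-\sigma'x+(\sigma'-\sigma)x'=z-\sigma x+(\sigma'-\sigma)(x'-x).$$
The remaining inequality follows in the same way from minimality of $(x,z)$. ∎

## B Proof of Theorem 1

Let $\phi(a)=W(a\mathbf 1)$, which is strictly increasing. If $W=\phi\circ\mathrm{MW}$, its targets are those of MW. Its individual regret is then at most the MW welfare regret, which is $\tilde O(H^2S\sqrt{AT})$ by [MG22]. Assume from now on that $W\ne\phi\circ\mathrm{MW}$.

**A Level Set with a Trade-off.** By monotonicity, some $w$ has $W(w)>\phi(\min_iw_i)$. By continuity, we may take $w\in[\gamma,1-\alpha]^n$ for some $\alpha>0$. Let
$$U=\{v\in[\gamma,1-\alpha]^n:W(v)\ge W(w)\}.$$
This set is compact and invariant under permutations. A least element would have the form $a\mathbf 1$ with $a\le\min_iw_i$, and no such point lies in $U$. So $U$ has no least element. Also $\gamma\mathbf 1\notin U$, so $\nu=\min_{v\in U}\sum_k(v_k-\gamma)$ is positive.

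Let $u^0$ minimize $\mathbf 1\cdot v$ over $U$. Some point of $U$ is smaller than $u^0$ in some coordinate $i$. For large enough $\sigma_0$, the point $u^0$ therefore does not minimize $(\mathbf 1+\sigma_0e_i)\cdot v$. A minimizer $u^1$ of this function has $D:=u^0_i-u^1_i>0$.

Apply Lemma 1 to the image of $U$ under $v\mapsto(v_i,\mathbf 1\cdot v)$, with slopes in $[-\sigma_0,0]$. We obtain vectors $\lambda=\mathbf 1-\sigma e_i$ and $\lambda'=\mathbf 1-\sigma'e_i$, both at least $\mathbf 1$. We also obtain minimizers $u$ of $\lambda\cdot v$ and $u'$ of $\lambda'\cdot v$ over $U$, with
$$u'_i-u_i\ge D/m,\qquad \lambda\cdot(u'-u)<\delta,\qquad\lambda'\cdot(u-u')<\delta,\qquad\delta=4\sigma_0D/m^2.$$
Since $\lambda'\cdot(u'-u)\le0$, some agent $j$ has $u_j-u'_j\ge D/(mn)$.

**Instances.** At the initial state, arm 1 pays the reward vector $u$. It then leads with equal probability to two absorbing states, which pay $u\pm\alpha(u-\gamma\mathbf 1)$. Arm 2 is defined in the same way from $u'$. All rewards lie in $[\gamma,1]$, and the two arms have values $u$ and $u'$.

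Lowering the probability of arm 1's better state by $\xi$ subtracts $2\xi\alpha\frac{H-1}H(u-\gamma\mathbf 1)$ from its value. Hence some $\xi\le\delta/(\alpha\nu)$ changes that value to
$$\tilde u=u-(\delta/\nu)(u-\gamma\mathbf 1).$$
Define $\tilde u'$ likewise. Choose $m=\lceil C_WT^{1/4}\rceil$, with $C_W$ large enough that $\xi\le1/(4\sqrt T)$. Let $M$ have arm values $(u,\tilde u')$, and let $M'$ have arm values $(\tilde u,u')$.

**Targets.** We have $\lambda\cdot\tilde u'\le\lambda\cdot u'-\delta<\lambda\cdot u$. A target $b$ in $M$ satisfies $b\le v$ for some $v\in[u,\tilde u']$, and $W(b)\ge W(u)$. Thus $b\in U$, and
$$\lambda\cdot u\le\lambda\cdot b\le\lambda\cdot v\le\lambda\cdot u.$$
This forces $b=v=u$. Likewise, the only target in $M'$ is $u'$.

**Regret.** Let $X$ be the probability that $\pi_t$ plays arm 2, averaged over $t$. In $M$, agent $j$ falls short by at least $HTXD/(mn)$. In $M'$, agent $i$ falls short by at least $HT(1-X)D/m$.

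Each episode contributes at most $6\xi^2$ to the divergence in (2), so $\mathrm{TV}\le1/2$. Consequently $\mathbb E_MX+\mathbb E_{M'}(1-X)\ge1/2$, and $R_W(T)\ge HTD/(4mn)$. ∎

## C Proof of Theorem 2

**A Pair with Little Influence.** Put $\ell=1/64$ and $\omega=3\ell/(n-2)$. For $k\in[n]$, let $J_k=\{k,k+1\}$, with indices taken modulo $n$. Define
$$p^0=\tfrac34\mathbf 1,\qquad p^k=p^{k-1}-\ell\,\mathbf 1_{J_k}+\omega\,\mathbf 1_{[n]\setminus J_k}.$$
Each coordinate is lowered twice and raised $n-2$ times, so $p^n=p^0+\ell\mathbf 1$. By Axiom 2, some $k$ has $W(p^k)>W(p^{k-1})$.

Write $J_k=\{i,j\}$. For $(x,z)\in[0,\ell]\times[-4\ell,4\ell]$, set
$$y(x,z)=p^{k-1}-(\ell-x)e_i-xe_j+z\,\mathbf 1_{[n]\setminus J_k}.$$
Every coordinate of $y(x,z)$ is within $7\ell<1/8$ of $3/4$. Moreover $y(x,\omega)\ge p^k$, and $y(x,z)\le p^{k-1}$ whenever $z\le0$. The compact set
$$U=\{(x,z):W(y(x,z))\ge W(p^k)\}$$
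therefore contains $[0,\ell]\times\{\omega\}$ and lies in $\{z>0\}$.

Take $\sigma_\pm=\pm4\omega/\ell$. Comparison with $(\ell,\omega)$ shows that points of $U_{\sigma_+}$ have $x\ge3\ell/4$. Comparison with $(0,\omega)$ shows that points of $U_{\sigma_-}$ have $x\le\ell/4$.

Lemma 1, with $D=\ell/2$ and $m\ge4$, gives points $(x,z)$ and $(x',z')$ with
$$x'-x\ge\frac{\ell}{2m},\qquad\delta=\frac{16\omega}{m^2}\le\omega.$$
By minimality, $z,z'\le\omega\le3\ell$.

**Instances.** Take a complete binary tree of depth $d=\lfloor\log_2(S-3)\rfloor-1\ge1$, and start at its root. At an internal node, the first action moves left and all others move right. The arms are the $K=2^dA\ge SA/7$ leaf-action pairs. Half of them lie in the left subtree and half in the right.

Add four absorbing states, labeled by the vectors $y(x,\pm4\ell)$ and $y(x',\pm4\ell)$. An episode spends a fraction $\theta=(H-d-1)/H\ge1/2$ of its steps in one of them. All rewards in the tree are $3/4$. The state labeled $y$ pays $\frac34\mathbf 1+(y-\frac34\mathbf 1)/\theta\in[1/2,1]^n$. An episode ending there has normalized return exactly $y$.

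A left arm of *height* $\zeta$ leads to $y(x,\pm4\ell)$ with probabilities $\frac12\pm\frac\zeta{8\ell}$, so its value is $y(x,\zeta)$. Right arms are defined in the same way with $x'$. In $M_0$, left arms have height $z-\delta$ and right arms have height $z'-\delta$. The instance $M_a$ raises the height of arm $a$ by $\delta$. All these transition probabilities lie in $[1/8,7/8]$.

**Targets.** Let $a$ be a left arm. The feasible set of $M_a$ is the image under $y$ of the triangle with vertices $(x,z)$, $(x,z-\delta)$ and $(x',z'-\delta)$. The first vertex minimizes a linear function over $U$. By Lemma 1, that function is strictly smaller at the other two vertices.

The triangle therefore meets $U$ only at $(x,z)$. So $y(x,z)$ is the unique optimum, and by Axiom 2 it is the unique target. For a right arm $a$, the unique target is likewise $y(x',z')$.

**Regret.** Let $X$ be the average probability of playing a right arm. If $a$ is a left arm, agent $j$ falls short by $HT(x'-x)X$ in $M_a$. If $a$ is a right arm, agent $i$ falls short by $HT(x'-x)(1-X)$.

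One play of arm $a$ contributes at most $(\delta/\ell)^2$ to the divergence between $M_0$ and $M_a$. By (2), Jensen's inequality and $\sum_aN_a=T$,
$$\frac1K\sum_a\mathrm{TV}(M_0,M_a)\le\frac\delta\ell\sqrt{\frac T{2K}}=\frac{48}{(n-2)m^2}\sqrt{\frac T{2K}}.$$
This is at most $1/4$ for
$$m=\max\Big\{4,\ \big\lceil12(T/K)^{1/4}/\sqrt{n-2}\,\big\rceil\Big\}.$$
Under $M_0$, the factors $X$ and $1-X$ average to $1/2$ over the choice of $a$. The expected regret, averaged over the instances $M_a$, is therefore at least
$$HT\cdot\frac{\ell}{2m}\Big(\frac12-\frac14\Big)=\frac{HT}{512m}.$$
Since $n-2\ge n/3$ and $K\ge SA/7$, the theorem follows. ∎

## D Proof of Theorem 3

Let $v^\star$ be the NW optimum, and let $\lambda=\nabla F(v^\star)$. Then $\|\lambda\|_1\le2$, and $v^\star$ maximizes $\lambda\cdot v$ over $\mathcal K(M)$.

The scalar reward $\bar r=\sum_i\lambda_ir_i/H$ takes values in an interval of length at most $1/H$. Let $V^\star_h$ be its optimal value functions under $P$, with $V^\star_{H+1}=0$. Each has range of length at most 1. Let $\sigma_h^2(s,a)$ be the variance of $V^\star_{h+1}$ under $P_{s,a}$.

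**The Good Event.** We require that, for all $s,a,h$ and all sample sizes $1\le N\le HT$,
$$\mathrm{KL}(\widehat P_{s,a}\|P_{s,a})\le\frac{SL}N,\qquad|(\widehat P_{s,a}-P_{s,a})V^\star_{h+1}|\le\sqrt{\frac{2\sigma_h^2L}N}+\frac LN.\tag{3}$$
The first inequality fails with probability at most $(N+1)^Se^{-SL}$, by the method of types [CT06]. The second fails with probability at most $2e^{-L}$, by Bernstein's inequality. A union bound shows that (3) holds with probability at least $1-1/T$.

Fix an episode and a policy. Write $\mathbb E$ and $\widehat{\mathbb E}$ for expectations over a trajectory under $P$ and $\widehat P$. Let $d^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, and let $\kappa$ be this squared distance between the two trajectory laws.

**Lemma 2.** *On the good event, the following hold for every episode and policy.*

1. *$\kappa\le\Lambda\min\{\mathbb EZ,\widehat{\mathbb E}Z\}$ and $\|\hat v-v\|_\infty\le\sqrt\kappa/2$.*
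2. *$|\widehat{\mathbb E}f-\mathbb Ef|\le\frac12\mathbb Ef+4c\kappa$ for every function $f$ of the trajectory with values in $[0,c]$.*
3. *$\widehat{\mathbb E}Y\le6\,\mathbb EZ$ and $\widehat{\mathbb E}Z\le6\Lambda\,\mathbb EZ$.*

*Proof.* Since $d^2\le\min\{2,\mathrm{KL}\}$, we have $d^2(\widehat P_{s,a},P_{s,a})\le2HSL/(N+H)$, including when $N=0$. Consider the hybrid laws that use $P$ for the first $h$ transitions and $\widehat P$ afterwards. Consecutive hybrids have squared distance $\mathbb E\,d^2(\widehat P_{s_h,a_h},P_{s_h,a_h})$. The triangle and Cauchy–Schwarz inequalities give $\kappa\le\Lambda\mathbb EZ$. Exchanging $P$ and $\widehat P$ gives $\kappa\le\Lambda\widehat{\mathbb E}Z$. The bound on values holds because normalized returns lie in $[1/2,1]$ and $\mathrm{TV}\le\sqrt\kappa$.

For the second part, let $e=|\widehat{\mathbb E}f-\mathbb Ef|$. Cauchy–Schwarz gives
$$e^2\le2\kappa(\mathbb Ef^2+\widehat{\mathbb E}f^2)\le2c\kappa(2\mathbb Ef+e).$$
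Hence $e\le2c\kappa+2\sqrt{c\kappa\mathbb Ef}\le\frac12\mathbb Ef+4c\kappa$.

The third part follows from the first two, since $Z\le1$ and $Y\le\min\{Z,1/\Lambda\}$. ∎

**Lemma 3.** *Let $\Delta(v)=F(v^\star)-F(v)$. On the good event, every policy satisfies*
$$|F(\hat v)-F(v)|\le\Delta(v)/2+\beta(\pi).$$

*Proof.* Write $\Delta=G+B$, where $G(v)=\lambda\cdot(v^\star-v)$.

*The nonlinear part.* The function $B$ and its gradient vanish at $v^\star$. Its Hessian lies between $I/n$ and $4I/n$ on $[1/2,1]^n$. Therefore
$$B(v)\ge\frac{\|v-v^\star\|_2^2}{2n},\qquad\|\nabla B(v)\|_2\le\frac4n\|v-v^\star\|_2.\tag{4}$$
Using $\|\hat v-v\|_2\le\sqrt{n\kappa}/2$, we obtain
$$|B(\hat v)-B(v)|\le\sqrt{8\kappa B(v)}+\kappa/2\le B(v)/2+5\kappa.$$

*The linear part.* Along a trajectory, define
$$g_h=V_h^\star(s_h)-\bar r(s_h,a_h)-P_{s_h,a_h}V^\star_{h+1}\in[0,1],\qquad \Gamma=\sum_hg_h,$$
$$\Xi=\sum_{h<H}\big(V^\star_{h+1}(s_{h+1})-P_{s_h,a_h}V^\star_{h+1}\big).$$
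Telescoping gives $\sum_h\bar r(s_h,a_h)=V_1^\star(s_1)+\Xi-\Gamma$. Since $\mathbb EV_1^\star(s_1)=\lambda\cdot v^\star$, we have
$$G(v)=\mathbb E\Gamma,\qquad G(\hat v)=\widehat{\mathbb E}\Gamma-\widehat{\mathbb E}\Xi.$$
Lemma 2 gives $|\widehat{\mathbb E}\Gamma-\mathbb E\Gamma|\le G(v)/2+4H\kappa$. It remains to bound $\widehat{\mathbb E}\Xi$.

Under $P$, given the trajectory up to $(s_h,a_h)$, the expectation of $\sum_{h'\ge h}g_{h'}$ is $V_h^\star(s_h)$ minus the expected remaining return. This is at most 1, so $\mathbb E\Gamma^2\le2\mathbb E\Gamma\le2$. Also $|\Xi-\Gamma|\le1$. For $\Sigma=\sum_{h<H}\sigma_h^2(s_h,a_h)\le H$, it follows that
$$\mathbb E\Sigma=\mathbb E\Xi^2\le6,\qquad\widehat{\mathbb E}\Sigma\le9+4H\kappa.$$

Next, every state-action pair satisfies
$$|(\widehat P_{s,a}-P_{s,a})V^\star_{h+1}|\le2\sqrt{\frac{\sigma_h^2L}{N+H\Lambda}}+\frac{2H\Lambda}{N+H}.$$
For $N\ge H\Lambda$ this follows from (3), and otherwise the last term is at least 1. Summing along the trajectory and applying Cauchy–Schwarz gives
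$$|\widehat{\mathbb E}\Xi|\le2\sqrt{L\,\widehat{\mathbb E}Y\,(9+4H\kappa)}+2H\Lambda\widehat{\mathbb E}Z\le6\sqrt{L\,\widehat{\mathbb E}Y}+6H\Lambda\widehat{\mathbb E}Z.$$
The last step uses $Y\le Z$, $\kappa\le\Lambda\widehat{\mathbb E}Z$ and $L\le H\Lambda$. Adding the bounds, with $(4H+5)\kappa\le9H\Lambda\widehat{\mathbb E}Z$, proves the lemma. ∎

**Summing over Episodes.** Let $\Delta_t=\Delta(v(\pi_t))$, and let $z_t$ be the value of $\mathbb EZ$ for $\pi_t$ in episode $t$. From here on, expectations are over the whole interaction.

Suppose a pair with count $N$ gains $k\le H$ samples in an episode. It contributes $\frac k{N+H}\le2\log\frac{N+k+H}{N+H}$ to $Z$. These logarithms telescope, so for any learner
$$\mathbb E\sum_tz_t\le2SA\log(T+1)\le SAL.\tag{5}$$

On the good event, apply Lemma 3 to an optimal policy and to $\pi_t$. By (1),
$$F(v^\star)\le F(\hat v(\pi_t))+\beta(\pi_t)\le F(v(\pi_t))+\Delta_t/2+2\beta(\pi_t).$$
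Thus $\Delta_t\le4\beta(\pi_t)=O(\sqrt{Lz_t}+H\Lambda^2z_t)$, by Lemma 2. Off the good event, $\Delta_t\le\log2$. With (5), this gives
$$\mathbb E\sum_t\Delta_t=O\big(L\sqrt{SAT}+H^5S^3AL^3\big).$$
Finally, $G\ge0$ on $\mathcal K(M)$, so (4) implies
$$\mathrm{Reg}_{v^\star}(T)\le H\sum_t\sqrt{2n\Delta_t}\le H\Big(2nT\sum_t\Delta_t\Big)^{1/2}.$$
Jensen's inequality completes the proof. ∎

## E Proof of Theorem 4

**Instances.** There is an initial state and three absorbing states. Agent 1 is paid 1 in the first absorbing state, and all other agents are paid 1 in the second. Every other reward is $1/2$.

An arm is a point $w\in Q=[1/5,2/5]^2$. It leads from the initial state to the absorbing states with probabilities $w_1$, $w_2$ and $1-w_1-w_2$. An instance is a triple of arms $M=(w^1,w^2,w^3)$. All norms in this proof are sup norms.

A policy induces a distribution $x$ on the arms. Write $Mx=\sum_ax_aw^a$. The two kinds of agents have values $\frac H2+\frac{H-1}2(Mx)_i$, for $i=1,2$. We may therefore regard $b(M)$ as an undominated point of the convex hull of the arms. If $\bar x$ is the average distribution played, the regret is $\frac{(H-1)T}2e_M(\bar x)$, where
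$$e_M(x)=\max_{i=1,2}\,(b(M)-Mx)_i\ge0.$$

Suppose the theorem fails. Then for infinitely many $T$ there is a learner with $\mathbb E_Me_M(\bar x)\le\varepsilon$ for all $M$, where $\varepsilon=\varepsilon_T$ satisfies
$$\varepsilon^3T\to0.$$
All limits below are taken along these $T$. By increasing $\varepsilon$, we may assume $\varepsilon\ge T^{-1/2}$. Put $\delta_0=1/(20\sqrt T)\le\varepsilon$.

**Lemma 4.** *Suppose $M$ and $M'$ differ only on a set $J$ of arms, each by at most $\delta$, and $\delta^2T\,\mathbb E_M\bar x(J)\le1/400$. Then some distribution $x$ has $e_M(x)\le4\varepsilon$ and $e_{M'}(x)\le4\varepsilon$. In particular, this holds whenever $\delta\le\delta_0$.*

*Proof.* All three transition probabilities are at least $1/5$. Each play in $J$ therefore contributes at most $30\delta^2$ to (2), so $\mathrm{TV}\le1/4$. By Markov's inequality, each of the two conditions holds for $\bar x$ with probability at least $3/4$ in its own instance. Under $M$, both hold with probability at least $1/4$. ∎

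For $s\in(0,1)$, let $d_s=(s,s-1)$, and let $\lambda_s=(1-s,s)$ be its normal. Let $p'=p+\tau d_s$ with $\tau\ge0$. Suppose a point $y$ satisfies
$$\lambda_s\cdot y\le\lambda_s\cdot p,\qquad y_1\ge p'_1-\zeta,\qquad y_2\ge p_2-\zeta.$$
Combining these inequalities gives $\tau s(1-s)\le\zeta$, so
$$\|p-p'\|\le\frac{\zeta}{s(1-s)}.\tag{6}$$

**Step 1: The Rule Is Stable on Segments.** Let $f(u,v)=b(u,v,v)$. Suppose $v-u$ is a positive multiple of $d_s$, and $u',v'\in Q$ are within $\delta_0$ of $u,v$. Then $f(u',v')$ is within $\delta_0$ of some point $q\in[u,v]$.

By Lemma 4, some $y\in[u,v]$ satisfies both $y\ge f(u,v)-4\varepsilon\mathbf 1$ and $y\ge q-6\varepsilon\mathbf 1$. By (6),
$$\|f(u,v)-f(u',v')\|\le\frac{7\varepsilon}{s(1-s)}.\tag{7}$$
Since $f$ does not depend on $T$ and $\varepsilon\to0$, the function $f$ is continuous at $(u,v)$.

**Step 2: A Third Arm Has No Influence.** Suppose all three arms lie in the interior of $Q$, on a line with direction $d_s$. Suppose also that $p=b(M)$ lies strictly between two of them, $u$ and $v$, where $u_1<v_1$. We claim that $b$ is unchanged when the remaining arm $w$ moves to any other point $w'$ of the line in the interior of $Q$.

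Move that arm along the path
$$w_\theta=(1-\theta)w+\theta w'-c\,\theta(1-\theta)\mathbf 1,\qquad\theta\in[0,1].$$
For small $c>0$, this path stays in $Q$ and is 1-Lipschitz. Call the resulting instances $M_\theta$. All their feasible points lie on or below the line.

A feasible point $y$ with $y_1\le v_1$ and $y_2\le u_2$ is at most some point of $[u,v]$. Hence exactly one of three cases holds:

- $b(M_\theta)\in[u,v]$, and we set $p_\theta=b(M_\theta)$;
- $b_1(M_\theta)>v_1$, and we set $p_\theta=v$;
- $b_2(M_\theta)>u_2$, and we set $p_\theta=u$.

If $p_\theta$ lies strictly to the right of $p_{\theta'}$, then $b_1(M_\theta)\ge(p_\theta)_1$ and $b_2(M_{\theta'})\ge(p_{\theta'})_2$. So whenever Lemma 4 supplies a distribution $x$ for these two instances, (6) gives
$$\|p_\theta-p_{\theta'}\|\le\frac{4\varepsilon+|\theta-\theta'|\,x_w}{s(1-s)},\tag{8}$$
where $x_w$ is the weight of the moving arm. Taking $|\theta-\theta'|\le\delta_0$ shows that $p_\theta$ is continuous on $[0,1]$.

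Now fix a compact interval $I\subset(0,1)$ on which $p_\theta\notin\{u,v\}$. Let $c_I=\min_Ic\,\theta(1-\theta)>0$. For $\theta\in I$, the point $b(M_\theta)$ lies on the line, so
$$e_{M_\theta}(x)\ge\lambda_s\cdot(b(M_\theta)-M_\theta x)\ge c_Ix_w.$$
Hence $\mathbb E_{M_\theta}\bar x_w\le\varepsilon/c_I$. Lemma 4 therefore applies to steps of length $\sqrt{c_I/(400T\varepsilon)}$ within $I$. The distribution it supplies has $x_w\le4\varepsilon/c_I$, so by (8) each step moves $p_\theta$ by $O(\varepsilon)$.

Any two points of $I$ are joined by $O(\sqrt{T\varepsilon})$ such steps. The total movement is $O(\sqrt{T\varepsilon^3})$, which tends to zero. Since $p_\theta$ does not depend on $T$, it is constant on $I$.

Let $\theta^*$ be the first $\theta$ with $p_\theta\in\{u,v\}$, or 1 if there is none. Then $p_\theta$ is constant on $(0,\theta^*)$, and by continuity it equals $p$ on $[0,\theta^*]$. It follows that $\theta^*=1$ and $b(M_1)=p$, as claimed.

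**Step 3: A Compromise Survives Shrinking and Rotation.** Call $(p,s)$ a *pivot* if $f(u,v)=p$ for some $u=p-\alpha d_s$ and $v=p+\alpha'd_s$ in the interior of $Q$, with $\alpha,\alpha'>0$. In that case $f(u',v')=p$ for every pair $u',v'$ of this form. Indeed, Step 2 applies to each of the moves
$$(u,v,v)\to(u,v,u)\to(u',v,u)\to(u',v,v')\to(u',v',v').$$

We claim that if $(p,s)$ is a pivot, then so is $(p,s')$ for every $s'\in(0,1)$. Let $C$ be the maximum of $7/(\sigma(1-\sigma))$ over $\sigma$ between $s$ and $s'$. Put $\alpha=4C\varepsilon$. Divide the interval from $s$ to $s'$ into $m=\lceil\alpha/\delta_0\rceil=O(\varepsilon\sqrt T)$ equal parts, with endpoints $s_0,\dots,s_m$. Starting from $p^0=p$, define
$$p^{k+1}=f(p^k-\alpha d_{s_{k+1}},\ p^k+\alpha d_{s_{k+1}}).$$

Suppose $(p^k,s_k)$ is a pivot. With $s_k$ in place of $s_{k+1}$, the right side would equal $p^k$. This replacement moves both arms by at most $\delta_0$, so (7) gives $\|p^{k+1}-p^k\|\le\alpha/4$. The endpoints of the segment are at distance at least $\alpha/2$ from $p^k$. Hence $(p^{k+1},s_{k+1})$ is a pivot.

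The total drift is $O(\varepsilon^2\sqrt T)$, which tends to zero. For large $T$, all these arms therefore stay in the interior of $Q$. We obtain pivots $(p^m,s')$ with $p^m\to p$. For a fixed small $a>0$, we have $f(p^m-ad_{s'},p^m+ad_{s'})=p^m$. Continuity of $f$ now proves the claim.

**Step 4: The Contradiction.** There are $p$, $a>0$ and $\psi\in\{-1,0,1\}$, all independent of $T$, such that the square of radius $a$ around $p$ lies in the interior of $Q$ and
$$f(p-ad_s,p+ad_s)=p+\psi ad_s\qquad\text{for all }s\in(0,1).$$
If a pivot exists, Step 3 gives this with $\psi=0$. Otherwise $f$ always selects an endpoint, and by continuity it selects the same one for all $s$.

Assume $\psi\ge0$. The case $\psi=-1$ is symmetric: exchange the two coordinates and the roles of the two endpoints. For large $T$, take $s=10\varepsilon/a\le1/2$, and set
$$u=p-ad_s,\qquad v=p+ad_s,\qquad v'=(u_1,v_2).$$
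Let $M=(u,v',v')$, $M'=(u,v,v)$ and $J=\{2,3\}$.

In $M$, the arm $u$ dominates $v'$, and $u_2-v'_2\ge a$. Pareto optimality gives $b(M)=u$, so $e_M(x)\ge a\,x(J)$. The two instances differ by $\delta=20\varepsilon$ on $J$, and
$$\delta^2T\,\mathbb E_M\bar x(J)\le400\varepsilon^3T/a\to0.$$
For large $T$, Lemma 4 gives a distribution $x$ with $x(J)\le4\varepsilon/a\le1/4$ and $e_{M'}(x)\le4\varepsilon$. However,
$$b_1(M')\ge p_1=u_1+10\varepsilon,\qquad (M'x)_1\le u_1+5\varepsilon.$$
Thus $e_{M'}(x)\ge5\varepsilon$, a contradiction. ∎

## F Proof of Theorem 5

Unmarked norms in this proof are Euclidean. The functions $\log$ and $\exp$ act coordinatewise.

**A Dual Description.** Let $\mathcal K\subset(0,\infty)^n$ be compact and convex. Define the convex functions
$$h(\lambda)=\max_{v\in\mathcal K}\lambda\cdot\log v,\qquad g(x)=\max_{\|\mu\|\le1/2}\{\mu\cdot x-h(\mathbf 1+\mu)\}.$$
For positive $\lambda$, the first maximum is attained at a unique point $v^\lambda$. This point is Pareto optimal, and $\nabla h(\lambda)=\log v^\lambda$. The subgradients of $g$ are the maximizers in its definition. Hence, for $\|\mu\|<1/2$,
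$$\mu\in\partial g(x)\iff x=\log v^{\mathbf 1+\mu}.\tag{9}$$
It therefore suffices to select, in a stable way, a point at which $g$ has a small subgradient.

Let $g_\tau(x)=\min_y\{g(y)+\|y-x\|^2/(2\tau)\}$, and let $\mathrm{prox}_\tau(x)$ be the minimizer. We use three standard facts [BC17].

- The map $\mathrm{prox}_\tau$ is 1-Lipschitz, and $\nabla g_\tau$ is $(1/\tau)$-Lipschitz.
- $\nabla g_\tau(x)=(x-\mathrm{prox}_\tau(x))/\tau\in\partial g(\mathrm{prox}_\tau(x))$.
- $\|\nabla g_\tau(x)\|\le\|\mu\|$ for every $\mu\in\partial g(x)$.

**Defining the Rule.** Let $\xi$ be a standard Gaussian vector in $\mathbb R^n$. For $k\ge0$, put
$$\tau_k=\frac{2^{1-k}n}\eta,\qquad\sigma_k=\frac{\eta\,\tau_{k+1}}{2(k+1)(k+2)\sqrt n}.$$
Define a deterministic sequence by
$$x^0_i=\max_{v\in\mathcal K}\log v_i,\qquad x^{k+1}=\mathbb E\,\mathrm{prox}_{\tau_k}(x^k+\sigma_k\xi).$$
We show that it converges to a limit $x^\infty$, and we set $b(\mathcal K)=\exp(x^\infty)$.

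**Pareto Optimality.** Let $v^\star=v^{\mathbf 1}$. First-order optimality gives $\sum_iv_i/v^\star_i\le n$ for all $v\in\mathcal K$, as in [MG22]. Hence $\|x^0-\log v^\star\|\le\sqrt n\log n\le n$.

Put $a_k=\|\nabla g_{\tau_k}(x^k)\|$ and $y^k=\mathrm{prox}_{\tau_k}(x^k)$. By (9), $\log v^\star$ minimizes $g$, so $a_0\le n/\tau_0=\eta/2$. The function $g$ has a subgradient of norm $a_k$ at $y^k$, and $\|x^{k+1}-y^k\|\le\sigma_k\sqrt n$. Therefore
$$a_{k+1}\le\|\nabla g_{\tau_{k+1}}(y^k)\|+\frac{\sigma_k\sqrt n}{\tau_{k+1}}\le a_k+\frac\eta{2(k+1)(k+2)}.$$
It follows that $a_k\le\eta$ for all $k$, and that
$$\|x^{k+1}-x^k\|\le\tau_k\eta+\sigma_k\sqrt n\le3n2^{-k}.$$
So $x^k$ and $y^k$ have a common limit $x^\infty$, and $\|x^\infty-x^k\|\le6n2^{-k}$. The graph of $\partial g$ is closed, so some $\mu\in\partial g(x^\infty)$ has $\|\mu\|\le\eta$. By (9), $b(\mathcal K)=v^{\mathbf 1+\mu}$.

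**Symmetries.** The construction commutes with permutations of the coordinates. Multiplying each coordinate $i$ of $\mathcal K$ by $e^{c_i}$ replaces $g(x)$ by $g(x-c)-\mathbf 1\cdot c$. Every $x^k$ is then translated by $c$, so the rule also commutes with rescaling.

**Distance to the Nash Optimum.** From now on, let $\mathcal K\subset[1/2,1]^n$. Put $q_i=b_i/v_i^\star\in[1/2,2]$. First-order optimality at $v^\star$ and at $b$ gives
$$\sum_i(q_i-1)\le0,\qquad\sum_i(1+\mu_i)(1/q_i-1)\le0.$$
Adding these inequalities yields
$$\Theta:=\sum_i\frac{(q_i-1)^2}{q_i}\le\sum_i\mu_i\frac{q_i-1}{q_i}\le\eta\sqrt{2\Theta}.$$
Thus $\Theta\le2\eta^2$, and $|q_i-1|\le\sqrt{2\Theta}\le2\eta$.

**Stability.** Let $\mathcal K,\mathcal K'\subset[1/2,1]^n$ have Hausdorff distance at most $\delta$ in the sup norm. Their starting points differ by at most $2\sqrt n\,\delta$. Their functions $g$ differ uniformly by at most $3n\delta$, and so do their functions $g_\tau$.

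Gaussian integration by parts gives
$$\mathbb E\,\mathrm{prox}_\tau(x+\sigma\xi)=x-\frac\tau\sigma\,\mathbb E[\xi\,g_\tau(x+\sigma\xi)].$$
Also, $\|\mathbb E[\xi\varphi(\xi)]\|\le\sup|\varphi|$ for any bounded scalar function $\varphi$. The two update maps at stage $k$ therefore differ uniformly by at most
$$3n\delta\,\frac{\tau_k}{\sigma_k}=\frac{12(k+1)(k+2)n^{3/2}\delta}\eta.$$
Each update map is 1-Lipschitz, so these errors add. Stopping at any stage $k\ge1$ and using the bound on the tail gives
$$\|b(\mathcal K)-b(\mathcal K')\|_\infty=O\big(n^{3/2}k^3\delta/\eta+n2^{-k}\big).\tag{10}$$
Here we used that $\exp$ is 1-Lipschitz on $(-\infty,0]$. In particular, the rule is continuous.

**Learning.** In each of the first $T_0$ episodes, play a policy that maximizes $\widehat{\mathbb E}_\pi Z$. Keep the empirical model from the episode in which this maximum was smallest. Let $\widehat{\mathcal K}$ be its feasible set, and let $\delta=\sup_\pi\|\hat v(\pi)-v(\pi)\|_\infty$.

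On the good event (3), parts 1 and 3 of Lemma 2 give
$$\delta^2\le\frac{\Lambda}{4}\cdot\frac1{T_0}\sum_{t\le T_0}6\Lambda z_t.$$
By (5), $\mathbb E\delta=O(\Lambda\sqrt{SAL/T_0}+1/T)$.

In the remaining episodes, play a policy whose empirical value vector is $b(\widehat{\mathcal K})$. Its true value vector is within $\delta$ of $b(\widehat{\mathcal K})$. Applying (10) with $k=\lceil\log_2(nT)\rceil$ gives
$$R_b(T)\le H\cdot\tilde O\Big(T_0+\frac{n^{3/2}H^2S^{3/2}A^{1/2}\,T}{\eta\sqrt{T_0}}\Big).$$
Take $T_0=\lceil nH^{4/3}SA^{1/3}(T/\eta)^{2/3}\rceil$. If this exceeds $T$, the trivial bound $HT$ already suffices. ∎
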